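\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Sharp orders for the optimal transport natural gradient]{Sharp orders of local convergence for the optimal transport natural gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Li showed that, on an interval, Wasserstein natural gradient descent for the squared Wasserstein loss is asymptotically Newton's method. We show that in higher dimensions it need not converge quadratically, and we find the sharp orders. Throughout, the step size is one, the model is non-degenerate and contains the target, and the initial point is near the target. For smooth positive models on bounded Lipschitz domains, the order is at least $5/3$ in the plane and at least $3/2$ in higher dimensions. Neither exponent can be increased. On a polygon, all such models converge quadratically if and only if no angle exceeds $3\pi/2$. For a positive $2\times2$ histogram with correlation coefficient $\varphi$, convergence is quadratic if and only if $|\varphi|<1/2$. A logarithm is lost at $|\varphi|=1/2$. Beyond this value the exact order is $(\pi+\arccos|\varphi|)/(\pi-\arccos|\varphi|)$, which tends to one as $|\varphi|\to1$. The proofs bound the error of one step, from both sides, by the gap between the intrinsic distance of the model and the Wasserstein distance.
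\end{abstract}

\maketitle

\section{Introduction}
Fitting a parametric density by optimal transport leads to the problem
\[
\text{minimize}\quad R(\theta)=\tfrac12W_2(\rho_\theta,\rho_{\theta^*})^2\quad\text{over }\theta\in\Theta\subset\bR^d .
\]
Here $W_2$ is the Wasserstein distance for the squared Euclidean cost, the densities $\rho_\theta$ live on a sample space $\Omega\subset\bR^n$, and the target $\rho_{\theta^*}$ belongs to the model.

Building on \cite{Amari} and \cite{LM}, Chen and Li \cite{CL} precondition the gradient of $R$ by the pull-back $G_W(\theta)$ of the Wasserstein metric tensor. With unit step size, their iteration is
\begin{equation}\label{eq:step}
\theta_{k+1}=N(\theta_k),\qquad N(\theta)=\theta-G_W(\theta)^{-1}\nabla R(\theta).
\end{equation}
When $\Omega$ is a compact interval, they compute the Hessian of $R$ and show that it tends to $G_W(\theta^*)$ at the target. In this sense \eqref{eq:step} is asymptotically Newton's method. They leave higher dimensions open. They also observe that the geodesic distance $d_W$ of $G_W$ usually differs from $W_2$, and argue that the difference is harmless in optimization.

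Newton's method converges quadratically on smooth non-degenerate problems, so one may hope for the same from \eqref{eq:step} in every dimension. We say that the iteration has \emph{order $q$} at $\theta^*$ if
\[
|N(\theta)-\theta^*|\le C|\theta-\theta^*|^q\quad\text{for all $\theta$ near $\theta^*$}.
\]
In this paper we show that the order is decided by the difference between $d_W$ and $W_2$. Consider a non-degenerate model on a bounded Lipschitz domain, with densities bounded above and below (Assumption \ref{as}). For $1<q\le2$, the order is locally uniformly $q$ if and only if $d_W-W_2=O(d_W^{\,q})$. We then compute this exponent for two classes of models.

The first class consists of smooth positive models. We obtain the following orders, where $\omega$ is the largest interior angle of the polygon.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Bounded sample space & Order\\ \hline
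convex or $C^{1,1}$, any dimension & $2$\\
non-convex polygon & $\min\{2,(2\omega+\pi)/(2\omega-\pi)\}$\\
Lipschitz, $n=2$ & $5/3$\\
Lipschitz, $n\ge3$ & $3/2$\\ \hline
\end{tabular}
\end{center}
No exponent below $2$ in this table can be increased, even for exponential families with one parameter.

The second class consists of positive histograms on a square. Here the order depends on the target. If the target is a $2\times2$ histogram and $\varphi$ is the absolute value of the correlation between its row and column variables, then one step turns an error $\eps$ into an error of size at most a constant times
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)=
\begin{cases}
\eps^2,&\varphi<1/2,\\
\eps^2\log(1/\eps),&\varphi=1/2,\\
\eps^{(\pi+\arccos\varphi)/(\pi-\arccos\varphi)},&\varphi>1/2.
\end{cases}
\end{equation}
For $\varphi\ge1/2$ this size is attained at every step, provided that the initial error is small and makes a definite angle with one exceptional plane. Thus no order larger than one holds for all targets, even in a linear model with three parameters.

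The loss of order has a simple cause. When the parameter moves by $\eps$, particles follow the gradient of a potential that solves a Neumann problem. Suppose that this potential behaves like $r^\lambda$ near a point, with $0<\lambda<1$. Then the particles at distance about $\eps^{1/(2-\lambda)}$ change their velocity by a fixed proportion. Optimal transport moves them at constant velocity, and the saving is a fractional power of $\eps$ that $G_W$ does not record.

In the literature, natural gradients of smooth similarity measures are related to Hessians in \cite{MHF}. Peyre \cite{Peyre} compares $W_2$ with its linearization, the weighted $\dot H^{-1}$ norm, up to constant factors. Greengard, Hoskins, Marshall and Singer \cite{GHMS} obtain a quadratic linearization error when the Brenier potential is smooth. Gonz\'alez-Sanz and Sheng \cite{GS} differentiate Brenier maps along curves of regular densities on uniformly convex domains. The closest work is that of Hamm, Moosm\"uller, Schmitzer and Thorpe \cite{HMST}. They prove $d_W-W_2=O(W_2^2)$ for submanifolds over a convex set whose velocity fields are bounded in $C^1$. In our examples the velocity fields are unbounded and this estimate is false. To our knowledge, the fractional exponents that replace it, and their equivalence with the order of \eqref{eq:step}, are new. The linear elliptic theory that we use is classical and is credited where it appears. No regularity theory for the Monge--Amp\`ere equation is needed.

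Section \ref{sec:review} fixes the setting and recalls the facts about optimal transport that we need. Section \ref{sec:order} relates the error of one step to the gap between the two distances. Section \ref{sec:examples} treats smooth models and histograms, and Section \ref{sec:discussion} discusses what remains open.

\section{Review of the Wasserstein Statistical Manifold}\label{sec:review}
In this section we recall the metric tensor of \cite{CL} and express the iteration through optimal maps. The following assumption is in force throughout.

\begin{assumption}\label{as}
The set $\Omega\subset\bR^n$ is a bounded connected Lipschitz domain, and $\Theta\subset\bR^d$ is open. The map $\theta\mapsto\rho_\theta$ is $C^2$ with values in $L^\infty(\Omega)$. Each $\rho_\theta$ is a probability density bounded away from zero, and $\partial_{\theta_1}\rho_\theta,\dots,\partial_{\theta_d}\rho_\theta$ are linearly independent.
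\end{assumption}

All statements are local. Parameters range over a small neighborhood of a fixed point of $\Theta$, and the positive constants $c,C$ are uniform there. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho_\theta;\bR^n)$, and $B_h$ for the closed ball of radius $h$ about $0$ in $\bR^d$.

\begin{definition}[Metric tensor \cite{CL}]
For $\xi\in\bR^d$, let $\Phi_\xi=\Phi^\theta_\xi\in H^1(\Omega)$ be the solution with mean zero of
\begin{equation}\label{eq:neumann}
\int_\Omega\rho_\theta\nabla\Phi_\xi\cdot\nabla g\,dx=\int_\Omega g\,\xi\cdot\nabla_\theta\rho_\theta\,dx\quad\text{for all }g\in H^1(\Omega).
\end{equation}
Put $u_\xi=\nabla\Phi_\xi$ and
\[
\langle\xi,\zeta\rangle_\theta=\xi^TG_W(\theta)\zeta=\langle u_\xi,u_\zeta\rangle .
\]
The associated norm is $|\cdot|_\theta$, and the associated geodesic distance is $d_W$.
\end{definition}

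By the Lax--Milgram theorem, $\Phi^\theta_\xi$ is a $C^1$ function of $\theta$ with values in $H^1(\Omega)$. Hence $G_W$ is $C^1$ and positive definite, and
\begin{equation}\label{eq:dW}
d_W(\theta+\zeta,\theta+\xi)=|\xi-\zeta|_\theta+O(h^2)\quad\text{for }\xi,\zeta\in B_h.
\end{equation}

We use three standard facts. First, by Brenier's theorem \cite{Brenier}, the optimal plan from $\rho_\theta$ to $\rho_{\theta+\xi}$ is unique and is given by a map $x\mapsto x+v_\xi(x)$. Two such maps define a coupling of their images, so
\begin{equation}\label{eq:curv}
\|v_\xi\|=W_2(\rho_\theta,\rho_{\theta+\xi}),\qquad \|v_\xi-v_\zeta\|\ge W_2(\rho_{\theta+\zeta},\rho_{\theta+\xi}).
\end{equation}

Second, let a narrowly continuous curve of probability measures solve $\partial_t\mu_t+\nabla\cdot(\mu_tb_t)=0$ in $\bR^n$, with $\int_0^1\int|b_t|^2d\mu_t\,dt<\infty$. The superposition principle \cite[Theorem 8.2.1]{AGS} gives a random absolutely continuous curve $X$ such that $X_t$ has law $\mu_t$ for every $t$, and $\dot X_t=b_t(X_t)$ for almost every $t$.

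Third, suppose also that the measures have finite second moments and that $b_t$ is an $L^2(\mu_t)$ limit of gradients of test functions. Then for almost every $t$,
\[
\frac{d}{dt}\,\frac12W_2(\mu_t,\nu)^2=\int(x-y)\cdot b_t(x)\,d\pi_t(x,y),
\]
where $\pi_t$ is any optimal plan from $\mu_t$ to $\nu$ \cite[Theorem 8.4.7]{AGS}.

\begin{proposition}
The loss $R$ is $C^1$. With $\delta=\theta^*-\theta$, we have
\begin{equation}\label{eq:error}
\langle N(\theta)-\theta^*,\xi\rangle_\theta=\langle v_\delta-u_\delta,u_\xi\rangle\quad\text{for all }\xi\in\bR^d.
\end{equation}
\end{proposition}

\begin{proof}
Restrictions of test functions on $\bR^n$ are dense in $H^1(\Omega)$. The third fact therefore gives $\partial_\xi R=-\langle v_\delta,u_\xi\rangle$ almost everywhere on each segment with direction $\xi$, and $R$ is absolutely continuous on such segments. By uniqueness and stability of optimal plans, the bounded field $\rho_\theta v_\delta$ is weakly continuous in $\theta$. The field $u_\xi$ is strongly continuous in $L^2(\Omega)$. Hence $\langle v_\delta,u_\xi\rangle$ is continuous in $\theta$, the formula holds everywhere, and $R$ is $C^1$. Substitution in \eqref{eq:step} gives \eqref{eq:error}.
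\end{proof}

\section{The Order of the Wasserstein Natural Gradient}\label{sec:order}
In this section we first estimate the gap between the metric tensor and the Wasserstein distance. We then show that this gap controls the error of one step from both sides.

\subsection{The defect}
\begin{definition}
For vectors $\zeta,\xi$ and a set $S\subset\bR^d$, the defect at $\theta$ is
\[
D_\theta(\zeta,\xi)=|\xi-\zeta|_\theta^2-W_2(\rho_{\theta+\zeta},\rho_{\theta+\xi})^2,\qquad D_\theta(S)=\sup_{\zeta,\xi\in S}|D_\theta(\zeta,\xi)|.
\]
\end{definition}

Let $\zeta,\xi\in B_h$ with $h$ small, and put $u=u_{\xi-\zeta}$. For $0\le t\le1$, define on $\Omega$
\begin{equation}\label{eq:path}
\mu_t=\rho_\theta+((1-t)\zeta+t\xi)\cdot\nabla_\theta\rho_\theta,\qquad b_t=\frac{\rho_\theta}{\mu_t}\,u=(1+O(h))\,u,
\end{equation}
and extend both by zero. By \eqref{eq:neumann}, they solve the continuity equation in $\bR^n$. Let $X$ be a random curve given by the superposition principle, and let
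\[
\cV=\bE\int_0^1|\dot X_t-(X_1-X_0)|^2\,dt
\]
be the mean variance of its velocity.

\begin{proposition}\label{prop:defect}
For every $\psi\in C^2(\bR^n)$ whose Hessian has operator norm at most $1/2$,
\[
\cV-Ch^3\le D_\theta(\zeta,\xi)\le C\big(\|u-\nabla\psi\|^2+\|\nabla^2\psi\,u\|^2+h^3\big).
\]
\end{proposition}

\begin{proof}
Densities $\mu,\mu'\ge c$ on $\Omega$ satisfy $W_2(\mu,\mu')\le C\|\mu-\mu'\|_{L^2}$. To see this, interpolate linearly and take as flux the gradient of the Neumann potential of $\mu'-\mu$, as in \cite{Peyre}. So replacing $\rho_{\theta+\zeta},\rho_{\theta+\xi}$ by $\mu_0,\mu_1$ changes their distance by $O(h^2)$ and its square by $O(h^3)$. Also
\[
\cV+\bE|X_1-X_0|^2=\bE\int_0^1|\dot X_t|^2dt=\|u\|^2+O(h^3).
\]
It follows that
\begin{equation}\label{eq:split}
D_\theta(\zeta,\xi)=\cV+\big[\bE|X_1-X_0|^2-W_2(\mu_0,\mu_1)^2\big]+O(h^3).
\end{equation}
The bracket is nonnegative, which proves the lower bound.

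For the upper bound we use the Fenchel gap, as in the usual stability argument for Lipschitz Brenier maps \cite{Gigli}. The function $F(x)=|x|^2/2+\psi(x)$ has Hessian at least $I/2$, so
\[
0\le\Gamma(x,y):=F(x)+F^*(y)-x\cdot y\le|y-x-\nabla\psi(x)|^2 .
\]
Since $|x-y|^2-2\Gamma(x,y)$ is a function of $x$ plus a function of $y$, it has the same integral under all couplings of $\mu_0$ and $\mu_1$. The bracket in \eqref{eq:split} is therefore at most $2\bE|X_1-X_0-\nabla\psi(X_0)|^2$. This gives
\[
D_\theta(\zeta,\xi)\le2\,\bE\int_0^1|\dot X_t-\nabla\psi(X_0)|^2dt+Ch^3.
\]
Finally,
\[
\dot X_t-\nabla\psi(X_0)=(b_t-\nabla\psi)(X_t)+\int_0^t(\nabla^2\psi\,b_s)(X_s)\,ds.
\]
We take second moments and use \eqref{eq:path} and $\mu_t\le2\rho_\theta$.
\end{proof}

\subsection{The error of one step}
Our bound for $\|v_\delta-u_\delta\|$ is only the square root of the defect. Applying the Cauchy--Schwarz inequality in \eqref{eq:error} would therefore give the wrong order. The next theorem shows that the part of $v_\delta-u_\delta$ tangent to the model is much smaller.

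\begin{theorem}\label{thm:step}
Let $\delta=\theta^*-\theta$. Then
\begin{equation}\label{eq:lower}
|N(\theta)-\theta^*|_\theta\ge|\delta|_\theta-W_2(\rho_\theta,\rho_{\theta^*}).
\end{equation}
Let $S=-S$ be a convex set with $\delta\in S$ and $\theta+S\subset\Theta$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:upper}
\sup_{\xi\in S}|\langle N(\theta)-\theta^*,\xi\rangle_\theta|\le C\Big(\sum_{k\ge0}2^kD_\theta(2^{-k}S)^{1/2}\Big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Taking $\xi=-\delta$ in \eqref{eq:error} gives
\[
|N(\theta)-\theta^*|_\theta\,|\delta|_\theta\ge\|u_\delta\|^2-\|v_\delta\|\,\|u_\delta\|,
\]
which is \eqref{eq:lower}.

For \eqref{eq:upper}, put $M(\xi,\zeta)=\langle v_\xi,v_\zeta\rangle-\langle\xi,\zeta\rangle_\theta$, and let $\xi,\zeta\in2^{-k}S$. Polarization and \eqref{eq:curv} give
\[
M(\xi,\zeta)\le\tfrac32D_\theta(2^{-k}S).
\]
To reverse this inequality we expand the square of a sum, as in Sturm's inequality for spaces of nonnegative curvature \cite{Sturm}. The sum of $M$ over the sixteen ordered pairs from the list $\xi,-\xi,\zeta,-\zeta$ equals $\|v_\xi+v_{-\xi}+v_\zeta+v_{-\zeta}\|^2\ge0$. Each term obeys the upper bound just proved, so
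\begin{equation}\label{eq:gram}
|M(\xi,\zeta)|\le23\,D_\theta(2^{-k}S)\quad\text{for }\xi,\zeta\in2^{-k}S.
\end{equation}

Put $s_k=2^kD_\theta(2^{-k}S)^{1/2}$. We may assume that $\sum s_k<\infty$. Fix $\xi\in S$ and set
\[
w_k=2^kv_{2^{-k}\delta},\qquad z_k=2^kv_{2^{-k}\xi}.
\]
When the following three quantities are expanded, the terms involving $\langle\cdot,\cdot\rangle_\theta$ cancel by bilinearity. Thus \eqref{eq:gram} gives
\[
\|w_k-w_{k+1}\|^2+\|z_k-z_{k+1}\|^2+|\langle w_k-w_{k+1},z_k\rangle|\le Cs_k^2 .
\]
In particular $w_k$ converges to some $w$. Since $\big|\|w_k\|^2-\|u_\delta\|^2\big|\le s_k^2$, we have $\|w\|=\|u_\delta\|$. For a test function $g$,
\[
\int\big(g(x+2^{-k}w_k)-g(x)\big)\rho_\theta\,dx=\int g\,(\rho_{\theta+2^{-k}\delta}-\rho_\theta)\,dx .
\]
Multiplying by $2^k$ and passing to the limit gives $\langle w,\nabla g\rangle=\langle u_\delta,\nabla g\rangle$. By density, $\langle w,u_\delta\rangle=\|u_\delta\|^2$, and hence $w=u_\delta$. In the same way $z_k\to u_\xi$. Therefore
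\[
|\langle v_\delta-u_\delta,u_\xi\rangle|\le\sum_k\Big(|\langle w_k-w_{k+1},z_k\rangle|+\|w_k-w_{k+1}\|\,\|z_k-u_\xi\|\Big)\le C\Big(\sum_ks_k\Big)^2,
\]
and \eqref{eq:error} completes the proof.
\end{proof}

Taking $S=B_{|\delta|}$, we obtain for every $q>1$
\begin{equation}\label{eq:power}
D_\theta(B_h)\le Ch^{1+q}\ \text{ for all }h\le|\delta|\quad\Longrightarrow\quad|N(\theta)-\theta^*|\le C'|\delta|^q .
\end{equation}

\begin{corollary}\label{cor}
Let $1<q\le2$ and $\theta^\circ\in\Theta$. The following statements are equivalent.
\begin{enumerate}
\item $|N(\theta)-\theta^*|\le C|\theta-\theta^*|^q$ for all $\theta,\theta^*$ near $\theta^\circ$.
\item $d_W(\theta,\theta^*)-W_2(\rho_\theta,\rho_{\theta^*})\le C|\theta-\theta^*|^q$ for all $\theta,\theta^*$ near $\theta^\circ$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:lower} and \eqref{eq:dW}, (1) implies (2). If (2) holds, then \eqref{eq:dW} gives $D_\theta(\zeta,\xi)\le Ch^{1+q}$ on $B_h$. Proposition \ref{prop:defect} gives $D_\theta(\zeta,\xi)\ge-Ch^3$. Now apply \eqref{eq:power}.
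\end{proof}

\subsection{Singular potentials}
For lower bounds we use the path \eqref{eq:path} based at $\theta^*$, with $\zeta=0$ and $\xi=\theta-\theta^*$. Since $|\xi|_\theta^2=|\xi|_{\theta^*}^2+O(|\xi|^3)$, Proposition \ref{prop:defect} and \eqref{eq:lower} give
\begin{equation}\label{eq:Vlower}
|N(\theta^*+\xi)-\theta^*|\ge c\,\cV/|\xi|-C|\xi|^2 .
\end{equation}

\begin{proposition}\label{prop:singular}
Let $0<\lambda<1$. Let $H$ be smooth and positively homogeneous of degree $\lambda$ on an open cone, and let $B$ be a closed ball in this cone whose center $z_0$ satisfies $\nabla H(z_0)\ne0$. Let $\xi$ tend to $0$ within some set, and let $r=r(\xi)$ be comparable to $|\xi|^{1/(2-\lambda)}$. Suppose that $rB\subset\Omega$ and
\[
r^{-1}\nabla\Phi^{\theta^*}_\xi(rz)=\pm\nabla H(z)+o(1)\quad\text{uniformly for }z\in B,
\]
where the sign may depend on $\xi$. Then, for small $\xi$ in this set,
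\[
|N(\theta^*+\xi)-\theta^*|\ge c|\xi|^{(n+\lambda)/(2-\lambda)}-C|\xi|^2 .
\]
\end{proposition}

\begin{proof}
For either sign, a solution of $\dot z=\pm\nabla H(z)$ has acceleration $\nabla^2H\,\nabla H$. This does not vanish at $z_0$, because Euler's identity gives $z\cdot\nabla^2H\,\nabla H=(\lambda-1)|\nabla H|^2$. So there are $t_0\in(0,1)$ and a ball $B'$ about $z_0$ such that all solutions starting in $B'$ stay in the inner half of $B$ until time $t_0$ and satisfy
\begin{equation}\label{eq:variance}
\inf_{w\in\bR^n}\int_0^{t_0}|\dot z-w|^2dt\ge c.
\end{equation}

While it is in $B$, the curve $Z_t=X_t/r$ solves $\dot Z=\pm\nabla H(Z)+o(1)$. If $Z_0\in B'$, Gronwall's inequality shows that $Z$ and $\dot Z$ are uniformly close on $[0,t_0]$ to the exact solution and its derivative. Hence $Z$ satisfies \eqref{eq:variance} with $c/2$ in place of $c$. The event $Z_0\in B'$ has probability at least $cr^n$. Thus $\cV\ge cr^{n+2}$, and we apply \eqref{eq:Vlower}.
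\end{proof}

\section{Examples}\label{sec:examples}
In this section we compute the order for smooth models and for histograms. We write $g_\eta$ for the convolution of $g$ with a standard mollifier of radius $\eta$.

\subsection{Smooth models on Lipschitz domains}
We call a model \emph{smooth} if it satisfies Assumption \ref{as} and $\rho\in C^\infty(\overline\Omega\times\Theta)$.

\begin{theorem}\label{thm:smooth}
For a smooth model, the iteration has order $q$ at every target, where
\begin{enumerate}
\item $q=3/2$ in every dimension;
\item $q=5/3$ if $n=2$;
\item $q=2$ if $\Omega$ is convex or has $C^{1,1}$ boundary;
\item $q=\min\{2,(2\omega+\pi)/(2\omega-\pi)\}$ if $\Omega$ is a polygon with largest angle $\omega\in(\pi,2\pi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi=\Phi^\theta_\xi$ with $|\xi|\le2$. We claim that $\Phi$ has an extension to $\bR^n$ such that, for $|y|\le1$,
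\begin{equation}\label{eq:reg}
\|\nabla\Phi(\cdot+y)-\nabla\Phi\|_{L^2}\le C|y|^s,\qquad\|\Phi(\cdot+y)-\Phi\|_{L^\infty}\le C|y|^\beta .
\end{equation}
In the four cases, $(s,\beta)$ is $(\frac12,0)$, $(\frac12,\frac12)$, $(1,0)$ and $(\frac\pi\omega,\frac\pi\omega)$, respectively.

Moser iteration in \eqref{eq:neumann} bounds $\Phi$ in $L^\infty(\Omega)$. Moreover $\Phi$ has zero Neumann data, and
\[
-\Delta\Phi=\nabla\log\rho_\theta\cdot\nabla\Phi+\xi\cdot\nabla_\theta\log\rho_\theta
\]
is bounded in $L^2(\Omega)$. We use the known descriptions of the domain of the Neumann Laplacian in $L^2(\Omega)$.
\begin{itemize}
\item On a bounded Lipschitz domain, it embeds continuously in $H^{3/2}(\Omega)$ \cite{JK,BGM}.
\item On a convex or $C^{1,1}$ domain, it embeds continuously in $H^2(\Omega)$ \cite[Chapters 2 and 3]{Grisvard}.
\item On a polygon, each element is the sum of an $H^2$ function and multiples of the functions $\chi(r)r^{\lambda_j}\cos(\lambda_j\vartheta)$, and this decomposition is bounded \cite[Chapter 4]{Grisvard}. Here $(r,\vartheta)$ are polar coordinates at a corner of angle $\omega_j>\pi$, $\lambda_j=\pi/\omega_j$, and $\chi$ is a cutoff.
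\end{itemize}
Stein's extension operator \cite[Chapter VI]{Stein} is bounded on $L^\infty$, $H^1$ and $H^2$, and hence on $H^{3/2}$. In the plane, $H^{3/2}\subset C^{0,1/2}$ and $H^2\subset C^{0,\beta}$ for all $\beta<1$. This proves \eqref{eq:reg} except for the corner terms. We extend those by continuing $\cos(\lambda_j\vartheta)$ to a smooth $2\pi$-periodic function. Their derivatives of order $k$ are $O(r^{\lambda_j-k})$. Treating $r<2|y|$ and $r\ge2|y|$ separately gives \eqref{eq:reg} with $s=\beta=\lambda_j\ge\pi/\omega$.

From \eqref{eq:reg} we obtain
\[
\|\nabla\Phi-\nabla\Phi_\eta\|_{L^2}+\eta\|\nabla^2\Phi_\eta\|_{L^2}\le C\eta^s,\qquad
\|\nabla\Phi_\eta\|_{L^\infty}+\eta\|\nabla^2\Phi_\eta\|_{L^\infty}\le C\eta^{\beta-1},
\]
where $\Phi_\eta$ is the mollification of $\Phi$. The field in Proposition \ref{prop:defect} has the form $u=h\nabla\Phi$. Take $\psi=h\Phi_\eta$ with $\eta^{2-\beta}=Kh$, where the constant $K$ is so large that $|\nabla^2\psi|\le1/2$. Then $\|u-\nabla\psi\|\le Ch\eta^s$, and
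\[
\|\nabla^2\psi\,u\|\le\tfrac12\|u-\nabla\psi\|+C\|\nabla^2\psi\|_{L^2}\|\nabla\psi\|_{L^\infty}\le Ch\eta^s .
\]
Hence $D_\theta(B_h)\le C(h^{2+2s/(2-\beta)}+h^3)$. By \eqref{eq:power}, the iteration has order $\min\{2,1+2s/(2-\beta)\}$. This is the stated value in each case.
\end{proof}

The next theorem shows that the exponents below $2$ are sharp. Its bounds hold for every small $\theta$, and hence at every step of the iteration.

\begin{theorem}\label{thm:sharp}
Consider exponential families $\rho_\theta\propto e^{\theta f}$ with $\theta\in\bR$, $f\in C^\infty(\overline\Omega)$ and target $\theta^*=0$.
\begin{enumerate}
\item On every polygon with largest angle $\omega\in(3\pi/2,2\pi)$, there is such a family with
\[
c|\theta|^q\le|N(\theta)|\le C|\theta|^q\quad\text{for small }\theta,\qquad q=\frac{2\omega+\pi}{2\omega-\pi}.
\]
These exponents fill the interval $(5/3,2)$.
\item For every $n\ge3$ and $q>3/2$, there is such a family on a bounded Lipschitz domain in $\bR^n$ with $|N(\theta)|\ge c|\theta|^q$ for small $\theta$.
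\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Omega$ coincides near $0$ with the cone over a smooth domain $\Sigma\subset S^{n-1}$. Let $Y$ be a Neumann eigenfunction of $\Sigma$ with eigenvalue $\lambda(\lambda+n-2)$, where $0<\lambda<1$. Then $H(x)=|x|^\lambda Y(x/|x|)$ is harmonic in the cone and has zero Neumann data.

Let $\chi$ be a radial cutoff with small support that equals $1$ near $0$, and put $f=-\Delta(\chi H)$. This function vanishes near $0$, is smooth on $\overline\Omega$, and has mean zero. For the corresponding family, $\Phi^0_\xi=\xi\chi H$ up to a constant. Proposition \ref{prop:singular} applies with $r=|\xi|^{1/(2-\lambda)}$ and gives
\begin{equation}\label{eq:cone}
|N(\theta)|\ge c|\theta|^{(n+\lambda)/(2-\lambda)}-C\theta^2 .
\end{equation}

For (1), take $\Sigma=(0,\omega)$, $\lambda=\pi/\omega<2/3$ and $Y=\cos\lambda\vartheta$. The exponent in \eqref{eq:cone} is $q<2$. The upper bound comes from Theorem \ref{thm:smooth}.

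For (2), first let $n=3$. By \eqref{eq:cone}, it suffices to find Lipschitz cones with arbitrarily small $\lambda>0$. Given a small $\kappa>0$, choose a smooth $\pi$-periodic function $g$ with values in $[\kappa,1]$, equal to $1$ on $[-\pi/8,\pi/8]$ and to $\kappa$ on $[\pi/4,3\pi/4]$. Let
\[
\Omega=\{(y,z)\in\bR^2\times\bR:\ |y|/g(\arg y)<z<1\}.
\]
Near the vertex, $\Omega$ is the epigraph of a Lipschitz function. Along the rim, two smooth surfaces meet transversally. So $\Omega$ is a Lipschitz domain.

Radial projection identifies $\Sigma$ with $\{|y|<g(\arg y)\}$, with bi-Lipschitz constants independent of $\kappa$. On this set consider the Lipschitz function
\[
\operatorname{sign}(y_1)\,\frac{\log_+(|y|/\kappa)}{\log(1/\kappa)} .
\]
It is odd, so it has mean zero on $\Sigma$. Its $L^2$ norm is bounded below, and its Dirichlet energy is $O(1/\log(1/\kappa))$. The first positive Neumann eigenvalue of $\Sigma$ therefore tends to $0$ with $\kappa$.

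For $n>3$, use $\Omega\times(0,1)^{n-3}$ and let $f$ be independent of the new variables. This changes neither $R$ nor $G_W$.
\end{proof}

\begin{remark}
Theorem \ref{thm:smooth} gives $\nabla R(\theta)=G_W(\theta^*)(\theta-\theta^*)+o(|\theta-\theta^*|)$. So the identity $\nabla^2R(\theta^*)=G_W(\theta^*)$ of \cite{CL} holds for smooth models in all dimensions. It also follows that $G_W$ is the only continuous preconditioner, independent of the target, whose unit step is superlinear at every target. No other metric can restore quadratic convergence at all targets.
\end{remark}

\begin{remark}
The exact Hessian cannot restore it either. In Theorem \ref{thm:sharp}(1), suppose that $R$ is $C^2$ for small $\theta>0$ and that Newton's step satisfies $\theta-R'/R''=O(\theta^p)$, with $q<p\le2$. Then $(\log(R'/\theta))'=O(\theta^{p-2})$, so $R'=G_W(0)\theta+O(\theta^p)$. This gives $N(\theta)=O(\theta^p)$, a contradiction.
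\end{remark}

\subsection{Histograms}
Divide a square $\Omega$ into $m\times m$ unit cells, with $m\ge2$. Let $\rho_\theta$ equal $\theta_{ij}$ on the cell $(i,j)$, where $\theta$ ranges over the open probability simplex. This model satisfies Assumption \ref{as} with $d=m^2-1$.

If the four masses around an interior vertex $v$ form the table $\left(\begin{smallmatrix}p_{11}&p_{12}\\p_{21}&p_{22}\end{smallmatrix}\right)$, their correlation coefficient is
\[
\varphi_v=\frac{p_{11}p_{22}-p_{12}p_{21}}{\sqrt{(p_{11}+p_{12})(p_{21}+p_{22})(p_{11}+p_{21})(p_{12}+p_{22})}}\in(-1,1).
\]
Put $\varphi(\theta)=\max_v|\varphi_v|$ and $\lambda(\theta)=\frac2\pi\arccos\varphi(\theta)$. Both are locally Lipschitz in $\theta$. Let $\Lambda$ be given by \eqref{eq:Lambda} with $\varphi=\varphi(\theta^*)$. The threshold $\varphi=1/2$ corresponds to $\lambda=2/3$, and the last exponent in \eqref{eq:Lambda} equals $(2+\lambda)/(2-\lambda)$.

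By even reflection across the sides of $\Omega$, we regard \eqref{eq:neumann} as an equation on a torus of side $2m$. The vertices on $\partial\Omega$ then have $\varphi_v=0$. Let $r=r(x)$ be the distance from $x$ to the nearest vertex.

Singularities at crossing interfaces were analyzed by Kellogg \cite{Kellogg}, and the exponent for four quadrants also occurs in \cite{CO}. We need bounds that are uniform in $\theta$, so we give a proof by the method of Piccinini and Spagnolo \cite{PS}.

\begin{proposition}\label{prop:pointwise}
Let $\gamma=\min\{\lambda(\theta),3/4\}$. Off the grid lines,
\begin{equation}\label{eq:pointwise}
|\nabla\Phi_\xi|+r|\nabla^2\Phi_\xi|\le C|\xi|\,r^{\gamma-1}.
\end{equation}
\end{proposition}

\begin{proof}
Put a vertex $v$ at the origin, and label the four adjacent cells by signs $\sigma\in\{\pm1\}^2$. Let $\mathsf H$ be the space of real functions of $\sigma$, with the inner product given by the normalized cell masses. We fold a function $g$ on the four cells into the $\mathsf H$-valued function $x\mapsto(g(\sigma_1x_1,\sigma_2x_2))_\sigma$ on $Q=(0,1)^2$. Continuity of $g$ means that its value depends only on $\sigma_1$ when $x_2=0$, and only on $\sigma_2$ when $x_1=0$.

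Let $e_1,e_2\in\mathsf H$ be the variables $\sigma_1,\sigma_2$, centered and normalized. Their inner product is $\pm\varphi_v$. Choose the sign of $e_2$ so that it equals $|\varphi_v|=\cos\alpha$, where $\alpha=\pi\lambda_v/2$ and $0<\lambda_v\le1$. Identify the span of $e_1,e_2$ isometrically with $\bC$, so that $e_1$ becomes $1$ and $e_2$ becomes $e^{i\alpha}$. Then $\mathsf H$ is the orthogonal sum of the constants, $\bC$, and one more line. The continuity conditions split as follows:
\begin{itemize}
\item the first component is unconstrained;
\item the complex component lies in $\bR$ when $x_2=0$, and in $e^{i\alpha}\bR$ when $x_1=0$;
\item the last component vanishes on both axes.
\end{itemize}

Consider functions of the polar angle $\vartheta\in[0,\pi/2]$ under these conditions. For the first and last components, the least positive eigenvalue of $-d^2/d\vartheta^2$ is $4$. For the complex component, the functions
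\begin{equation}\label{eq:basis}
e^{i(\lambda_v+2k)\vartheta},\qquad k\in\mathbb Z,
\end{equation}
form an orthogonal eigenbasis over $\bR$. To see completeness, multiply by $e^{-i\lambda_v\vartheta}$ and extend by conjugate reflection to a $\pi$-periodic function, which has real Fourier coefficients. The least eigenvalue for this component is $\lambda_v^2\ge\gamma^2$. After unfolding, we have shown that
\[
\gamma^2\int_0^{2\pi}\rho_\theta\,(y-\bar y)^2d\vartheta\le\int_0^{2\pi}\rho_\theta\,(y')^2d\vartheta
\]
for periodic $y$, where $\bar y$ is the weighted mean.

Let $|\xi|=1$ and $\Phi=\Phi_\xi$. For $t\le1$, put $E(t)=\int_{|x|<t}\rho_\theta|\nabla\Phi|^2$, and let $\bar\Phi$ be the weighted mean of $\Phi$ on $|x|=t$. For almost every $t$,
\[
E(t)=\int_{|x|=t}\rho_\theta(\Phi-\bar\Phi)\,\partial_r\Phi+\int_{|x|<t}(\Phi-\bar\Phi)\,\xi\cdot\nabla_\theta\rho_\theta\le\frac t{2\gamma}E'(t)+Ct^2 .
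\]
We used the angular inequality for the first term, and Poincar\'e's inequality with $E\le C$ for the second. Thus $(t^{-2\gamma}E)'\ge-Ct^{1-2\gamma}$. Integration from $t$ to $1$ gives $E(t)\le Ct^{2\gamma}$.

The disc of radius $r(x)/4$ about a point $x$ meets at most one grid line. In this disc, the coefficient and the right side of the equation depend on one coordinate only. So tangential derivatives solve the homogeneous equation and are controlled by Caccioppoli's inequality, and the equation then controls the normal derivatives on each side; see also \cite{LN}. After scaling, this gives
\[
|\nabla\Phi(x)|+r|\nabla^2\Phi(x)|\le C\big(r^{-1}E(5r/4)^{1/2}+r\big),
\]
where $E$ is centered at the nearest vertex. This proves \eqref{eq:pointwise}.
\end{proof}

The gradient of the potential jumps across the grid lines, by an amount that grows near a vertex. We therefore mollify at a radius that depends on $r$. The parameter $L$ below will be needed for the lower bound. Put $r_j=2^{-j}$ for $j\ge0$.

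\begin{proposition}\label{prop:hist}
Let $L\ge1$ and $A(r)=r^{\gamma-1}+Lr^{-1/4}$, with $\gamma$ as above. Suppose that $Lh$ is small, that $\zeta,\xi\in B_{2Lh}$, and that $\Phi=\Phi_{\xi-\zeta}$ satisfies
\[
|\nabla\Phi|+r|\nabla^2\Phi|\le ChA(r)
\]
off the grid lines. Then, with $C'$ independent of $L$ and $h$,
\[
|D_\theta(\zeta,\xi)|\le C'h^3\Big(L^3+\sum_{j:\ r_j^{2-\gamma}\ge h}r_j^{3\gamma-2}\Big).
\]
\end{proposition}

\begin{proof}
By integration, $\Phi$ is continuous and $|\Phi-\Phi(v)|\le ChrA(r)$ near each vertex $v$. Take a smooth cutoff $\chi$ that equals $1$ for $|x|\le1/8$ and $0$ for $|x|\ge1/4$. Define
\[
\Phi^{(j)}=\Phi-\sum_v\chi(2^j(x-v))\,(\Phi-\Phi(v)),\qquad g^{(0)}=\Phi^{(0)},\qquad g^{(j)}=\Phi^{(j)}-\Phi^{(j-1)} .
\]
Write $A_j=A(r_j)$. The field $\nabla g^{(j)}$ is supported where $r_j/8\le r\le r_j$, and it is bounded by $ChA_j$. Its total variation, including the jumps across grid lines, is at most $Chr_jA_j$.

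Let $\eta_j=KhA_j$ with a large constant $K$. The ratio $\eta_j/r_j$ increases with $j$. Let $J$ be the last index with $\eta_j\le r_j/16$; it exists because $Lh$ is small. Then $r_J\le C\eta_J$, and $r_j^{2-\gamma}\ge h$ for $j\le J$. Put
\[
\psi_j=(g^{(j)})_{\eta_j},\qquad\psi=\sum_{j\le J}\psi_j .
\]
Each $\nabla\psi_j$ is supported where $r_j/16\le r\le2r_j$, so these supports have bounded overlap. Since $|\nabla^2\psi_j|\le ChA_j/\eta_j=C/K$, we can fix $K$ so that $|\nabla^2\psi|\le1/2$.

We bound squared $L^2$ norms by products of $L^\infty$ and $L^1$ norms. This gives
\begin{align*}
\|\nabla g^{(j)}-\nabla\psi_j\|^2&\le C\,(hA_j)\,\eta_j\,(hr_jA_j)\le Ch^3r_jA_j^3,\\
\|\nabla^2\psi_j\,\nabla\Phi\|^2&\le C\,(hA_j)^2\,(hr_jA_j)=Ch^3r_jA_j^3 .
\end{align*}
The omitted part satisfies $\|\nabla(\Phi-\Phi^{(J)})\|^2\le Ch^2r_J^2A_J^2\le Ch^3r_JA_J^3$. Now sum over $j$ using the bounded overlap and
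\[
r_jA_j^3\le4r_j^{3\gamma-2}+4L^3r_j^{1/4}.
\]
The result follows from Proposition \ref{prop:defect}, applied on $B_{2Lh}$.
\end{proof}

\begin{theorem}\label{thm:hist}
For every positive $m\times m$ histogram $\theta^*$ and all $\theta\ne\theta^*$ near it,
\[
|N(\theta)-\theta^*|\le C\Lambda(|\theta-\theta^*|).
\]
\end{theorem}

\begin{proof}
Let $\eps=|\theta-\theta^*|$. Write $s(h)$ for $h^3$ times the sum over $j$ in Proposition \ref{prop:hist}, and recall that $\lambda(\theta)=\lambda(\theta^*)+O(\eps)$. For $h\le\eps$,
\[
s(h)\le
\begin{cases}
Ch^3,&\lambda(\theta^*)>2/3,\\
Ch^{3-C\eps}\log(1/h),&\lambda(\theta^*)=2/3,\\
Ch^{4/(2-\lambda(\theta))},&\lambda(\theta^*)<2/3.
\end{cases}
\]
All three exponents exceed $2$ by a fixed amount, and $\eps^{-C\eps}$ is bounded. Hence
\begin{equation}\label{eq:sum}
\Big(\sum_{k\ge0}2^ks(2^{-k}\eps)^{1/2}\Big)^2\le C\eps\Lambda(\eps).
\end{equation}
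Propositions \ref{prop:pointwise} and \ref{prop:hist}, with $L=1$, give $D_\theta(B_h)\le Cs(h)$. We conclude by \eqref{eq:upper} with $S=B_\eps$.
\end{proof}

\subsection{The $2\times2$ histogram}
For $m=2$ we show that the last two rates in \eqref{eq:Lambda} are attained along whole orbits.

\begin{theorem}\label{thm:two}
Let $m=2$ and $\varphi(\theta^*)\ge1/2$. There is a nonzero linear functional $a$ on the tangent space of the simplex with the following property. Let $\kappa>0$, and let $\theta_0\ne\theta^*$ satisfy $|a(\theta_0-\theta^*)|\ge\kappa|\theta_0-\theta^*|$. If $\theta_0$ is close enough to $\theta^*$, then the errors $\eps_k=|\theta_k-\theta^*|$ tend to zero and
\[
c\Lambda(\eps_k)\le\eps_{k+1}\le C\Lambda(\eps_k)\quad\text{for all }k\ge0 .
\]
The constants and the required closeness depend only on $\theta^*$ and $\kappa$.
\end{theorem}

\begin{proof}
\emph{Step 1: the leading singularity.} Take $\Omega=(-1,1)^2$, let $\theta$ be near $\theta^*$, and put $\lambda=\lambda(\theta)$. Fold $\Phi^\theta_\xi$ as in Proposition \ref{prop:pointwise}. The folded function solves Poisson's equation in $Q$ with the constant right side $(\xi_\sigma/\theta_\sigma)_\sigma$. As $\xi$ varies, this right side runs through all elements of $\mathsf H$ with mean zero.

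The first component of the solution is constant. After odd reflection in both axes, the last component has bounded Laplacian, so its gradient is $O(|\xi|)$ near $0$. The complex component $U$ solves $-\Delta U=c_1+c_2e^{i\alpha}$, where $(c_1,c_2)\in\bR^2$ is a surjective linear function of $\xi$. It has zero Neumann data on the top and right sides of $Q$, and
\[
U\in\bR,\ \ \partial_2U\in i\bR\ \text{ on }x_2=0,\qquad U\in e^{i\alpha}\bR,\ \ \partial_1U\in ie^{i\alpha}\bR\ \text{ on }x_1=0 .
\]
By reflection across the top and right sides, $U$ is smooth on $\overline Q\setminus\{0\}$. The polynomial $P=-\frac12(c_1x_1^2+c_2e^{i\alpha}x_2^2)$ satisfies the equation and the conditions on both axes. Expanding $U-P$ in the basis \eqref{eq:basis}, and using that its energy is finite, we get
\begin{equation}\label{eq:series}
U=P+\sum_{k\in\mathbb Z}a_k\,|x|^{|\lambda+2k|}e^{i(\lambda+2k)\vartheta}\quad\text{for }|x|<1,
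\end{equation}
with real coefficients $|a_k|\le C|\xi|$.

Define $a^\theta(\xi)=a_0$ and $a=a^{\theta^*}$. The functional $a^\theta$ is continuous in $\theta$, because it is read off from a Fourier coefficient of $U-P$ on $|x|=1/2$. Let $H$ be the unfolding of $(x_1+ix_2)^\lambda$. All other exponents in \eqref{eq:series} exceed one, so
\begin{equation}\label{eq:lead}
\nabla\Phi^\theta_\xi=a^\theta(\xi)\nabla H+O(|\xi|)\quad\text{for }|x|\le1/2,
\end{equation}
uniformly in $\theta$.

\emph{Step 2: the functional $a$ is not zero.} Suppose that it is. Then we can choose $(c_1,c_2)\ne0$ with $a_0=a_{-1}=0$. The remaining exponents in the series are at least $2+\lambda$. So $\nabla U\to0$ at the origin, and the harmonic function $V=\partial_1\partial_2U$ satisfies $V=O(|x|^\lambda)$ and $\nabla V=O(|x|^{\lambda-1})$.

On the top and right sides, $V=0$. On the bottom side, $V\in i\bR$ while $\partial_2V=-\partial_1^3U\in\bR$. So $V$ is orthogonal to its normal derivative there, and the same holds on the left side. Green's formula gives $\int_Q|\nabla V|^2=0$, and hence $V=0$.

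Thus $U$ is a function of $x_1$ plus a function of $x_2$. Since $\Delta U$ is constant, each $\partial_jU$ is affine in $x_j$. It vanishes at $x_j=0$ and at $x_j=1$, so $U$ is constant. This contradicts $(c_1,c_2)\ne0$.

\emph{Step 3: a lower bound for one step.} Let $\mathcal K=\{\xi:|a(\xi)|\ge\kappa|\xi|\}$. We claim that
\begin{equation}\label{eq:onestep}
|N(\theta^*+\xi)-\theta^*|\ge c\Lambda(|\xi|)\quad\text{for small nonzero }\xi\in\mathcal K .
\end{equation}
In this step all potentials are based at $\theta^*$. Put $\tau=|a(\xi)|$, which is comparable to $|\xi|$. If $\varphi(\theta^*)>1/2$, then $\lambda<2/3$, and \eqref{eq:onestep} follows from \eqref{eq:lead} and Proposition \ref{prop:singular} with $r=\tau^{1/(2-\lambda)}$.

Now let $\varphi(\theta^*)=1/2$, so that $\lambda=2/3$. We count the particles that change velocity on crossing a grid line. Since $\varphi(\theta^*)\ne0$, the density jumps across at least one half of the horizontal axis, say the right half.

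In folded form, $\partial_2H=\lambda x_1^{\lambda-1}i$ on this axis, where $i$ stands for $(e_2-\cos\alpha\,e_1)/\sin\alpha\in\mathsf H$. This element is orthogonal to all functions of $\sigma_1$. So for fixed $\sigma_1$ it takes two distinct values with weighted mean zero, and neither value is zero. After unfolding, $\rho_{\theta^*}\partial_2H$ is therefore continuous and nonzero across the right half-axis. Let $w^+$ and $w^-$ be the limits of $\operatorname{sign}(a(\xi))\nabla H$ at $(1,0)$ from above and from below. Their second components are different and have the same sign. We take this sign to be positive; the other case is symmetric.

Let $K$ be a large constant. For $K\tau^{3/4}\le s\le1/K$, put $\ell=\tau s^{-1/3}$, so that $\ell/s\le K^{-4/3}$. Consider the disc about $(s,0)$ of radius $10\ell(|w^+|+|w^-|)$. By \eqref{eq:path} and \eqref{eq:lead}, $b_t/\ell$ is as close as we wish to $w^\pm$ on the two halves of this disc, once $K$ is large and $\xi$ is small.

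Almost every trajectory spends zero time on the axis, since each $\mu_t$ has a density. Consider a trajectory that starts at $(s,x_2)$ with
\[
\tfrac13\ell w_2^-<-x_2<\tfrac23\ell w_2^- .
\]
It stays in the disc and crosses the axis once, at a time in $[1/4,3/4]$. Its velocity is close to $\ell w^-$ before this time and to $\ell w^+$ afterwards, so its variance is at least $c\ell^2$. Integrating over the starting points gives
\[
\cV\ge c\int_{K\tau^{3/4}}^{1/K}\tau^3s^{-1}\,ds\ge c\,\tau^3\log(1/\tau).
\]
Now \eqref{eq:Vlower} proves \eqref{eq:onestep}.

\emph{Step 4: the errors stay in $\mathcal K$.} Let $\xi\in\ker a^\theta$. By \eqref{eq:lead}, the energy of $\Phi^\theta_\xi$ in a disc of radius $t$ about the central vertex is $O(|\xi|^2t^2)$. All other vertices have $\lambda_v=1$. So the proof of Proposition \ref{prop:pointwise} gives \eqref{eq:pointwise} for this $\xi$ with $3/4$ in place of $\gamma$.

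Put $\eps=|\theta-\theta^*|$ and $L=(\Lambda(\eps)/\eps^2)^{1/3}$. Then $L\to\infty$ and $L\eps\to0$ as $\eps\to0$. Let
\[
S=B_\eps+(B_{L\eps}\cap\ker a^\theta).
\]
Proposition \ref{prop:hist} applies to all pairs in $2^{-k}S$, with $h=2^{-k}\eps$. By \eqref{eq:sum}, the right side of \eqref{eq:upper} is at most $C(\eps\Lambda(\eps)+L^3\eps^3)=2C\eps\Lambda(\eps)$. Hence
\[
|\langle N(\theta)-\theta^*,\xi\rangle_\theta|\le C\Lambda(\eps)/L=o(\Lambda(\eps))\quad\text{for unit vectors }\xi\in\ker a^\theta .
\]

Suppose that $\theta-\theta^*\in\mathcal K$, and compare this estimate with \eqref{eq:onestep}. By continuity of $a^\theta$ and $G_W$, the direction of $N(\theta)-\theta^*$ approaches the line that is $G_W(\theta^*)$-orthogonal to $\ker a$. Decreasing $\kappa$ only strengthens the theorem, so we may assume that the nonzero vectors of this line are interior to $\mathcal K$. Then $N(\theta)-\theta^*$ is a nonzero element of $\mathcal K$ for small $\eps$. By Theorem \ref{thm:hist}, its length is at most $C\Lambda(\eps)\le\eps/2$. The theorem follows by induction.
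\end{proof}

For example, the target $\left(\begin{smallmatrix}0.45&0.05\\0.05&0.45\end{smallmatrix}\right)$ has $\varphi=0.8$, and the exact order is about $1.52$.

\section{Discussion}\label{sec:discussion}
For smooth positive models on bounded Lipschitz domains, and for positive planar histograms, the Wasserstein natural gradient converges superlinearly near a target in the model. This much of the comparison with Newton's method in \cite{CL} extends to higher dimensions. Quadratic convergence does not. By Corollary \ref{cor}, the obstruction is exactly the difference between the intrinsic and the Wasserstein distances.

Our results concern unit steps near the target. In this regime the halving line search of \cite{CL} accepts the unit step, because $R$ is comparable to $|\theta-\theta^*|^2$. We have not treated empirical targets, misspecified models or unbounded sample spaces.

Two questions about histograms remain. For $m>2$ we have proved only the upper bound. The missing ingredient for a one-step lower bound is the analogue of Step 2: some perturbation of the cell masses should produce the leading singularity at a vertex where $|\varphi_v|$ is largest. In dimension three, singularities occur along edges as well as at vertices, and we do not know whether the order still has a closed form in the cell masses.

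\end{document}
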